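# Exact First-Moment Concentration of Random Matrices in a Given Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a decomposable loss, noisy labels reach a linear learner through one vector, the labeled instance centroid. This suggests a question: how much of one given vector can lie in the eigenspaces where a random matrix deviates? We answer it exactly for sums of $n$ independent positive semi-definite contractions with bounded first moments. For every sample size and threshold, the worst case over all dimensions is given by a finite recursion, whose first two cases are the bounds of Markov and Cantelli. For large deviations, it equals the Chernoff bound times an explicit factor of order $n^{-1/6}$. Scalars have the factor $n^{-1/2}$, so they are not the worst case, even up to a constant. The method also covers the noisy empirical centroid, and gives a dimension-free risk bound for least squares with label noise.

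## Introduction

Matrix concentration inequalities are a standard tool for analyzing risk minimization. They usually bound the probability that *some* eigenvalue deviates, and therefore carry a factor that counts dimensions.

Gao et al. (2016) sought inequalities that use only first moments and have no such factor. Their motivation was label noise. For a decomposable loss, the labels enter the empirical risk only through the labeled instance centroid, which their LICS algorithm estimates and smooths. With the square loss and no smoothing, the classifier is $(\hat C+\lambda I)^{-1}\hat\mu$, where $\hat C$ is the empirical second moment matrix and $\hat\mu$ is the noise-corrected centroid. An abnormal eigenvalue of $\hat C$ thus enters the classifier only in proportion to the weight of $\hat\mu$ on its eigenvector.

This leads to the following problem. Let $X_1,\dots,X_n$ be independent random real symmetric $d\times d$ matrices with
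$$0\preceq X_i\preceq I,\qquad E[X_i]\preceq pI. \tag{1}$$
Let $\Pi$ project onto the eigenvectors of $S=\sum_iX_i$ with eigenvalues at least $t$. *How large can $E\|\Pi u\|^2$ be for a fixed unit vector $u$?* For $d=1$, this quantity is $\Pr[S\ge t]$, the subject of Hoeffding's inequality.

In this paper, we first compute the supremum over all $d$, for all $n$, $p$ and $t$. The proof alternates between weight vectors and label vectors, using the map that sends labels to their centroid. We then find the asymptotic value of the supremum, which exceeds the largest scalar tail by a factor of order $n^{1/3}$. As an application, we treat the noisy empirical centroid, although it depends on the sample.

Our upper bounds hold for summands of any rank. The extremal examples have high rank, and we do not determine the optimum within the rank-one subclass.

## Related Work

Write $\mathrm{kl}(\tau,p)=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}{1-p}$. For scalars, Hoeffding (1963) proved $\Pr[S\ge t]\le e^{-n\,\mathrm{kl}(t/n,p)}$. Talagrand (1995) restored a missing factor, of order $n^{-1/2}$ for large deviations. Bentkus (2004) bounded the tail at integer $t$ by a constant times the binomial tail.

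Ahlswede and Winter (2002) and Tropp (2012) bounded $\Pr[\lambda_{\max}(S)\ge t]$ by $d\,e^{-n\,\mathrm{kl}(t/n,p)}$. Bounds with an intrinsic dimension in place of $d$ were given by Hsu, Kakade, and Zhang (2012) and Minsker (2017), and sharpened by Martinez-Taboada and Ramdas (2026). Closest to our extremal problem, Boedihardjo (2015) showed that Bernoulli multiples of the identity maximize all integer trace moments under Eq. 1. We show that they are far from extremal for directional tails.

Theorem 2 of Gao et al. (2016) states a spectral-norm bound with no dimensional factor. We do not use it, because it fails as stated. Let $\mathbf x\in\mathbb R^2$ equal $e_1$ with probability $1/4$ and $0$ otherwise. At deviation $2\sqrt n$, that bound tends to $2e^{-16}<3\cdot10^{-7}$, while the central limit theorem gives a limit above $3\cdot10^{-6}$.

Spectral tails at a given vector also appear as energy distributions of quantum product states (Kuwahara 2016; Anshu 2016), where Chernoff-type upper bounds are known. Our grading by degree is akin to the counting of excitations in that literature.

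Our formula is built from classical objects. The recursion is that of a chain sequence (Chihara 1978). Its value is a Christoffel function of the kind found in the Chebyshev–Markov inequalities and in bounds for codes (Levenshtein 1995), and Airy asymptotics of Krawtchouk polynomials are known (Li and Wong 2000). To our knowledge, neither the matrix inequality nor its optimality has appeared before.

## Preliminaries

Fix $n\ge1$, $p\in(0,1)$, $q=1-p$ and $t\in(np,n]$. The supremum is trivially $1$ for $t\le np$ and $0$ for $t>n$. For $0\le k<n$, set
$$c_{2k}=(n-k)p,\qquad c_{2k+1}=(k+1)q .$$
Starting from $\theta_{-1}=0$, run the recursion
$$\theta_j=\frac{c_j}{t(1-\theta_{j-1})} \tag{2}$$
until the first index $L$ with $\theta_L\ge1$. Since $t\le n$, induction gives $\theta_{2k}\ge p$ and $\theta_{2k+1}\ge(k+1)/n$. Hence $1\le L\le2n-1$.

**Definition 1** *For $0\le j\le L$, let*
$$\Delta_j=\prod_{i=0}^{j-1}\frac{1-\theta_i}{\theta_i},\qquad H_j=\sum_{i=0}^j\Delta_i,\qquad T=T_{n,p}(t)=\frac1{H_L}.$$

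We have $H_0=1$, $H_1=t/(np)$ and $H_2=1+(t-np)^2/(npq)$. Thus $T$ is Markov's bound when $L=1$, which happens exactly for $t\le np+q$. It is Cantelli's bound when $L=2$.

Let $X_i$ be a function of $Z_i$, where $Z_1,\dots,Z_n$ are independent. Denote by $\mathcal U$ the Hilbert space of square-integrable $\mathbb R^d$-valued functions of these variables. In the proofs of the next section, norms of such functions are $L^2$ norms, and random matrices act by multiplication.

Let $E_i$ be the orthogonal projection that integrates out $Z_i$, and let $F_i=I-E_i$. The Hoeffding decomposition splits $\psi\in\mathcal U$ into orthogonal parts
$$\psi_A=\prod_{j\in A}F_j\prod_{j\notin A}E_j\,\psi,\qquad A\subseteq[n]=\{1,\dots,n\}.$$
We say that $\psi$ has *degree at most $k$* if $\psi_A=0$ whenever $|A|>k$. For $\chi=(\chi_1,\dots,\chi_n)\in\mathcal U^n$, we decompose each $\chi_i$ only in the variables other than $Z_i$. This gives orthogonal parts $\chi_{i,A}$ with $i\notin A$.

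Let $P_{2k}$ on $\mathcal U$ and $P_{2k+1}$ on $\mathcal U^n$ be the projections that keep the parts with $|A|\le k$, and let $P_{-1}=0$.

Finally, write $Y_i=X_i^{1/2}$ and define $V:\mathcal U\to\mathcal U^n$ by $V\psi=(Y_i\psi)_{i\in[n]}$. Then $V^*V=S$, and $V^*\chi=\sum_iY_i\chi_i$ is the centroid map. Since $Y_i$ commutes with $E_j$ for $j\ne i$,
$$(V\psi)_{i,A}=Y_i(\psi_A+\psi_{A\cup\{i\}}), \tag{3}$$
$$(V^*\chi)_A=\sum_{i\notin A}E_iY_i\chi_{i,A}+\sum_{i\in A}F_iY_i\chi_{i,A\setminus\{i\}}. \tag{4}$$

## Exact Concentration Inequalities

Our first result is the upper bound.

**Theorem 1** *Under Eq. 1, we have*
$$E[\Pi]\preceq T_{n,p}(t)\,\frac{E[S]}{np}\preceq T_{n,p}(t)\,I .$$
*If $\psi$ has degree at most $k$ and $2k\le L$, then $E\|\Pi\psi\|^2\le H_{2k}\,T_{n,p}(t)\,E\|\psi\|^2$.*

The second statement allows the direction to depend on the sample. Lower tails follow by applying the theorem to $I-X_i$. Taking traces gives
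$$\Pr[\lambda_{\max}(S)\ge t]\le \frac{\mathrm{tr}\,E[S]}{np}\,T_{n,p}(t).$$
By Proposition 2 below, this is never worse than the matrix Chernoff bound $d\,e^{-n\,\mathrm{kl}(t/n,p)}$. We do not claim that this corollary is optimal.

The proof rests on the following lemma.

**Lemma 1** *Let $0\le j<L$. Put $W=V$ for odd $j$ and $W=V^*$ for even $j$. For every $\xi$ in the domain of $W$,*
$$\|P_jW\xi\|^2\le t(1-\theta_j)\|P_{j-1}\xi\|^2+t\theta_j\|P_{j+1}\xi\|^2 .$$

*Proof:* We have $\|Y_iE_i\|^2=\|E_iX_iE_i\|\le p$, so $Y_iE_iY_i\preceq pI$. For $p\le\theta<1$, put $M=\frac\theta pE_i+\frac{1-\theta}qF_i$. Then
$$Y_iMY_i=\frac{1-\theta}qX_i+\Big(\frac\theta p-\frac{1-\theta}q\Big)Y_iE_iY_i\preceq I. \tag{5}$$
This says $\|M^{1/2}Y_i\|\le1$. Hence $M^{1/2}X_iM^{1/2}\preceq I$, that is,
$$X_i\preceq\frac p\theta E_i+\frac q{1-\theta}F_i. \tag{6}$$

Let $j=2k+1$ and $\xi=\psi$. For $i\notin A$ and $|A|=l\le k$, Eqs. 3 and 6 give
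$$\|(V\psi)_{i,A}\|^2\le\frac p{\theta_{2l}}\|\psi_A\|^2+\frac q{1-\theta_{2l}}\|\psi_{A\cup\{i\}}\|^2 .$$
Sum over all such pairs $(i,A)$. By Eq. 2, the total coefficient of $\|\psi_A\|^2$ for $|A|=l\le k$ is
$$\frac{(n-l)p}{\theta_{2l}}+\frac{lq}{1-\theta_{2l-2}}=t(1-\theta_{2l-1})+t\theta_{2l-1}=t,$$
where the second term is absent for $l=0$. For $|A|=k+1$, only the second term occurs, and it equals $t\theta_{2k+1}$. This proves the odd case.

Let $j=2k$ and $\xi=\chi$. For $|A|=l\le k$, apply the Cauchy–Schwarz inequality to Eq. 4, with weight $(1-\theta_{2l-1})/(n-l)$ on each $i\notin A$ and weight $\theta_{2l-1}/l$ on each $i\in A$. The weights sum to one, so Eq. 2 yields
$$\|(V^*\chi)_A\|^2\le\frac{t\theta_{2l}}p\sum_{i\notin A}\|E_iY_i\chi_{i,A}\|^2+\frac{t(1-\theta_{2l-2})}q\sum_{i\in A}\|F_iY_i\chi_{i,A\setminus\{i\}}\|^2 .$$
Sum over $|A|\le k$. A part $\chi_{i,A}$ with $|A|<k$ occurs twice, and contributes at most $t\|\chi_{i,A}\|^2$ by Eq. 5. A part with $|A|=k$ occurs only in the first sum, and contributes at most $t\theta_{2k}\|\chi_{i,A}\|^2$. ∎

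*Proof of Theorem 1:* The operator $\Pi$ is the spectral projection of $V^*V$ for $[t,\infty)$. Let $\Pi'$ be that of $VV^*$, so $V\Pi=\Pi'V$. Define $G_j=\|P_j\Pi\|^2$ for even $j$ and $G_j=\|P_j\Pi'\|^2$ for odd $j$.

A unit vector $\zeta$ in the range of $\Pi'$ equals $V\xi$ for $\xi=V^*(VV^*)^{-1}\zeta$, with the inverse taken on that range. This $\xi$ lies in the range of $\Pi$, and $\|\xi\|^2\le1/t$. The same holds with $(V,\Pi)$ and $(V^*,\Pi')$ exchanged. Lemma 1 therefore gives
$$G_j\le(1-\theta_j)G_{j-1}+\theta_jG_{j+1}\qquad(0\le j<L).$$

With $H_{-1}=0$, the numbers $TH_j$ satisfy this relation with equality. Also, $G_j-TH_j\le0$ at $j=-1$ and $j=L$. If this difference had a positive maximum, the relation would fail at the first index attaining it, because $0<\theta_j<1$. Hence
$$G_j\le TH_j\qquad(0\le j\le L). \tag{7}$$

The second statement follows from $\|\Pi P_{2k}\|^2=G_{2k}$. For a constant vector $u$, we have $P_1Vu=Vu$, and so
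$$t\,u^\top E[\Pi]u\le\|V\Pi u\|^2=\|\Pi'P_1Vu\|^2\le G_1\,u^\top E[S]u .$$
The first statement follows from $G_1\le Tt/(np)$. ∎

The next theorem shows that Theorem 1 cannot be improved at any value of the parameters.

**Theorem 2** *For every $\delta>0$, there exist a dimension $d$, a unit vector $u$ and i.i.d. matrices satisfying Eq. 1 such that $u^\top\Pi u\ge T_{n,p}(t)$ with probability at least $1-\delta$. Consequently,*
$$\sup E\|\Pi u\|^2=T_{n,p}(t),$$
*where the supremum is over all dimensions, unit vectors and independent matrices satisfying Eq. 1.*

In the scalar case, a small tail comes from a rare event. Here the eigenvalue $t$ is almost always present, and the small quantity is the weight of $u$ on its eigenvector.

*Proof:* Set $c'_j=c_j$ for $0\le j<L$, $c'_L=t(1-\theta_{L-1})\le c_L$, and $c'_j=0$ otherwise. For $0\le l<n$, let
$$a_l=\sqrt{c'_{2l}/(n-l)}\le\sqrt p,\qquad b_l=\sqrt{c'_{2l+1}/(l+1)}\le\sqrt q .$$
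Take a large $N$, an orthonormal basis $\{e_A\}$ indexed by the subsets of $[N]$, and $u=e_\emptyset$. For $\omega\in[N]$, define
$$X(\omega)=\sum_{A\not\ni\omega,\ |A|<n}v_{A,\omega}v_{A,\omega}^\top,\qquad v_{A,\omega}=a_{|A|}e_A+b_{|A|}e_{A\cup\{\omega\}} .$$
For fixed $\omega$, these vectors are orthogonal and have norm at most one. Hence $0\preceq X(\omega)\preceq I$.

As $\omega$ varies, a given set occurs at most $N$ times as $A$ and at most $n$ times as $A\cup\{\omega\}$. Minkowski's inequality gives
$$\frac1N\sum_\omega X(\omega)\preceq\big(\sqrt p+\sqrt{n/N}\big)^2I .$$
Let $X_i=X(\omega_i)$, with $\omega_i$ uniform, with probability $p/(\sqrt p+\sqrt{n/N})^2$. Otherwise let $X_i=0$. Then Eq. 1 holds. With probability tending to one as $N\to\infty$, we have $S=\sum_{\omega\in J}X(\omega)$ for a set $J$ of size $n$. We work on this event.

For $0\le l\le n$, put $f_l=\binom nl^{-1/2}\sum_{A\subseteq J,|A|=l}e_A$. There are $m_l=(n-l)\binom nl=(l+1)\binom n{l+1}$ vectors $v_{A,\omega}$ with $|A|=l$ and $A\cup\{\omega\}\subseteq J$. They all have the same projection onto the span of $f_0,\dots,f_n$, and their sum is $\sqrt{m_l}\,r_l$, where
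$$r_l=\sqrt{c'_{2l}}\,f_l+\sqrt{c'_{2l+1}}\,f_{l+1}.$$
The vectors $v_{A,\omega}$ with $A\not\subseteq J$ are orthogonal to this span. Thus the span is invariant, and $S$ acts on it as $\sum_lr_lr_l^\top$.

Extend $\Delta_j$ by zero outside $0\le j\le L$, and let $g_j=\sqrt{\Delta_{j-1}+\Delta_j}$. For $0\le j\le L$, we have $\Delta_j/g_j^2=1-\theta_{j-1}$. The ratio $\Delta_j/g_{j+1}^2$ equals $\theta_j$ for $j<L$ and $1$ for $j=L$. Therefore
$$\sqrt{c'_j}\,g_jg_{j+1}=\sqrt t\,\Delta_j. \tag{8}$$
Adding consecutive identities gives $\sqrt{c'_{j-1}}\,g_{j-1}+\sqrt{c'_j}\,g_{j+1}=\sqrt t\,g_j$ for $0\le j\le L+1$. For larger $j$, both sides vanish.

It follows that $\phi=\sum_lg_{2l}f_l$ satisfies $r_l^\top\phi=\sqrt t\,g_{2l+1}$ and $S\phi=t\phi$. Since $u^\top\phi=1$ and $\phi^\top\phi=\sum_j\Delta_j=H_L$, we obtain $u^\top\Pi u\ge1/H_L$. ∎

The same method settles the case where only the mean of the sum is bounded.

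**Proposition 1** *Let $t>m>0$, and define $T_m(t)$ as in Definition 1 with $c_{2k}=m$ and $c_{2k+1}=k+1$. For any finite number of independent matrices with $0\preceq X_i\preceq I$ and $E[S]\preceq mI$, we have $E[\Pi]\preceq T_m(t)E[S]/m$. The supremum of $E\|\Pi u\|^2$ over this class is $T_m(t)$.*

*Proof:* The recursion stops because $\theta_{2k+1}\ge(k+1)/t$. For the upper bound, it suffices to verify Lemma 1. The hypothesis gives $\sum_{i\notin A}\|Y_i\psi_A\|^2\le m\|\psi_A\|^2$. In the odd case, combine this with
$$\|(V\psi)_{i,A}\|^2\le\frac{\|Y_i\psi_A\|^2}{\theta_{2l}}+\frac{\|\psi_{A\cup\{i\}}\|^2}{1-\theta_{2l}},\qquad l=|A|.$$
In the even case, its adjoint bounds the first sum in Eq. 4, so
$$\|(V^*\chi)_A\|^2\le\frac m{1-\theta_{2l-1}}\sum_{i\notin A}\|\chi_{i,A}\|^2+\frac l{\theta_{2l-1}}\sum_{i\in A}\|\chi_{i,A\setminus\{i\}}\|^2 .$$
In both cases, Eq. 2 makes the total coefficient $t\theta_j$ at the top level and $t$ below it, as required.

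For optimality, use Theorem 2 with $p=m/n$ and $n\to\infty$. The numbers $\theta_0,\dots,\theta_L$ converge to those of the present recursion. If the limit of $\theta_L$ is exactly one, there may be one more step, but the extra term $\Delta_{L+1}$ tends to zero. Hence $T_{n,m/n}(t)\to T_m(t)$. ∎

## Analysis of the Optimal Bound

We first compare $T$ with the moment and Chernoff bounds.

**Proposition 2** *Let $Z$ be binomial with parameters $(n,p)$. Then $T_{n,p}(t)\le E[Z^k]/t^k$ for every integer $k\ge0$, and $T_{n,p}(t)\le e^{-n\,\mathrm{kl}(t/n,p)}$.*

*Proof:* In the proof of Theorem 2, restrict $S$ to the invariant span of $\{e_A:A\subseteq J\}$, identified with $(\mathbb R^2)^{\otimes n}$. Its entries are nonnegative, and do not decrease when every $(a_l,b_l)$ is replaced by $(\sqrt p,\sqrt q)$. The resulting matrix is the sum, over the $n$ factors, of the projection onto $(\sqrt p,\sqrt q)$. Its spectral distribution at $u$ is the law of $Z$. Thus $Tt^k\le u^\top S^ku\le E[Z^k]$. Summing the exponential series gives $Te^{st}\le E[e^{sZ}]$ for $s\ge0$, and we optimize over $s$. ∎

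The following theorem gives the factor missing from the Chernoff bound. Let $x_*\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 3** *Fix $p$, and let $n\to\infty$ with $t$ an integer and $\tau=t/n$ in a compact subset of $(p,1)$. Put $\kappa=\big(\sqrt{\tau q}-\sqrt{(1-\tau)p}\big)^2$. Then*
$$T_{n,p}(t)\sim\frac1{\sqrt{2\pi}\,\mathrm{Ai}'(x_*)^2}\left(\frac{pq}{n\,\tau(1-\tau)\,\kappa(1-\kappa)}\right)^{1/6}e^{-n\,\mathrm{kl}(\tau,p)} .$$

The leading constant is about $0.811$. The binomial tail has order $n^{-1/2}e^{-n\,\mathrm{kl}(\tau,p)}$. By Theorem 2, the refinements of Talagrand and Bentkus therefore fail for directional matrix tails, whatever constant is allowed.

*Proof:* We express $H_L$ through Krawtchouk polynomials, and then sum their squares up to the first sign change.

*Step 1: reduction.* Define $h_0,\dots,h_n$ by
$$\sum_k\binom nk^{1/2}h_kz^k=\big(1+z\sqrt{q/p}\big)^t\big(1-z\sqrt{p/q}\big)^{n-t}. \tag{9}$$
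With $c_{-1}=0$, differentiation gives the usual recurrence
$$th_k=\sqrt{c_{2k}c_{2k+1}}\,h_{k+1}+(c_{2k}+c_{2k-1})h_k+\sqrt{c_{2k-2}c_{2k-1}}\,h_{k-1}.$$
By induction and Eq. 2, for $k<n$ with $2k-1\le L$,
$$\sqrt{c_{2k}c_{2k+1}}\,h_{k+1}=\big[t(1-\theta_{2k-1})-c_{2k}\big]h_k. \tag{10}$$
For $2k\le L$, the bracket equals $c_{2k}(1-\theta_{2k})/\theta_{2k}$. Thus the first index with $h_k\le0$, if there is one, is $\lceil L/2\rceil+1$.

Comparison with Eq. 8 shows that $h_k^2=\Delta_{2k-1}+\Delta_{2k}$ for $k\le K=\lfloor L/2\rfloor$. Since $\theta_{2K}\ge p$, we get
$$0\le H_L-\sum_{k\le K}h_k^2\le\frac qp\,h_K^2. \tag{11}$$

*Step 2: Airy limit.* Put $\alpha=\sqrt{\kappa q/\tau}$ and $\gamma=\sqrt{\kappa p/(1-\tau)}$. From $\sqrt{1-\kappa}=\sqrt{\tau p}+\sqrt{(1-\tau)q}$, we have
$$1-\alpha=\sqrt{(1-\kappa)p/\tau},\qquad1+\gamma=\sqrt{(1-\kappa)q/(1-\tau)} .$$
Let $\nu_k=\binom nk\kappa^k(1-\kappa)^{n-k}$ and $D=\mathrm{kl}(\tau,p)$. Substituting $z=\zeta\sqrt{\kappa/(1-\kappa)}$ in Eq. 9 gives
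$$e^{-nD/2}\sum_k\sqrt{\nu_k}\,h_k\zeta^k=\Phi(\zeta):=(1-\alpha+\alpha\zeta)^t(1+\gamma-\gamma\zeta)^{n-t}.$$
We have $\tau\alpha-(1-\tau)\gamma=\tau\alpha^2+(1-\tau)\gamma^2=\kappa$. Hence the quadratic term of $\Lambda(s)=n^{-1}\log\Phi(e^s)$ vanishes, and near zero
$$\Lambda(s)=\kappa s-\rho s^3/3+O(|s|^4),$$
where
$$\rho=\tau\alpha^2(1-\alpha)+(1-\tau)\gamma^2(1+\gamma)=\kappa(1-\kappa)\sqrt{\frac{pq}{\tau(1-\tau)}}.$$
For small real $s$, apply $1+x\le e^x$ to the squared modulus of each linear factor of $\Phi(e^{s+i\varphi})/\Phi(e^s)$. This gives
$$|\Phi(e^{s+i\varphi})|\le\Phi(e^s)\exp\big(-n\Lambda''(s)(1-\cos\varphi)\big).$$

Set $\ell=(n\rho)^{1/3}$ and $z=-1+iy$ with $|y|\le\pi\ell$. The function $\Phi(e^{z/\ell})e^{-n\kappa z/\ell}$ converges pointwise to $e^{-z^3/3}$. It is $O(e^{-cy^2})$ for some $c>0$, since $n\Lambda''(-1/\ell)\sim2\ell^2$. It therefore converges in $L^1(dy)$.

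Now use Cauchy's formula on $|\zeta|=e^{-1/\ell}$, together with $\mathrm{Ai}(x)=\frac1{2\pi}\int_{\mathbb R} e^{xz-z^3/3}dy$. Uniformly in $k$, we obtain
$$\ell\sqrt{\nu_k}\,h_k\,e^{-nD/2}=\mathrm{Ai}(x_k)+o(1)\,e^{-x_k},\qquad x_k=\frac{n\kappa-k}\ell. \tag{12}$$

*Step 3: no earlier sign change.* We claim that $\theta_{2k-1}\le\alpha k/(n\kappa)$ and $\theta_{2k}\le1-\alpha$ for $0\le k\le n\kappa$, and argue by induction. The first bound is trivial for $k=0$. Otherwise it follows from $\theta_{2k-2}\le1-\alpha$ and $q/t=\alpha^2/(n\kappa)$. The second then follows from $p/t=(1-\alpha)^2/(n(1-\kappa))$ and
$$(1-\kappa)\Big(1-\frac{\alpha k}{n\kappa}\Big)-(1-\alpha)\Big(1-\frac kn\Big)=(\alpha-\kappa)\Big(1-\frac k{n\kappa}\Big)\ge0 .$$
Here $\alpha\ge\kappa$ because $\kappa\le\tau q\le q/\tau$.

For $k+1\le n\kappa$, Eq. 10 now gives
$$\frac{h_{k+1}}{h_k}\ge\sqrt{\frac{\kappa(n-k)}{(1-\kappa)(k+1)}}\ge1 .$$
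So $h_k$ is positive and nondecreasing for $k\le n\kappa$. The function $\mathrm{Ai}$ is positive on $(x_*,\infty)$ and changes sign at $x_*$. By Eq. 12 and Step 1, $x_K\to x_*$.

*Step 4: summation.* For $|k-n\kappa|\le\sqrt n$, Stirling's formula shows that $\nu_k$ has order $n^{-1/2}$. For bounded $x_k$, it gives $\nu_k\sim(2\pi n\kappa(1-\kappa))^{-1/2}$. The right side of Eq. 12 is $O(e^{-x_k})$, so dominated convergence of Riemann sums yields
$$\sum_{n\kappa-\sqrt n\le k\le K}h_k^2\sim e^{nD}\,\frac{\sqrt{2\pi n\kappa(1-\kappa)}}\ell\int_{x_*}^\infty\mathrm{Ai}(x)^2dx .$$
By monotonicity and Eq. 12, the smaller indices contribute $O(ne^{nD-c'n^{1/6}})$ for some $c'>0$, which is negligible. The error in Eq. 11 is a fraction $O(1/\ell)$ of the sum.

Finally, the integral equals $\mathrm{Ai}'(x_*)^2$, because $(x\mathrm{Ai}^2-\mathrm{Ai}'^2)'=\mathrm{Ai}^2$. Substituting $\ell=(n\rho)^{1/3}$ and taking reciprocals proves the theorem. ∎

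## Theoretical Guarantee under Label Noise

Let $(\mathbf x_i,y_i)$ be i.i.d. with $\|\mathbf x_i\|^2\le B$ and $y_i\in\{\pm1\}$. Each label is flipped independently with probability $\eta<1/2$, giving $\tilde y_i$. Write
$$C=E[\mathbf x\mathbf x^\top],\quad\sigma=\|C\|>0,\quad\hat C=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top,\quad\hat\mu=\frac1{n(1-2\eta)}\sum_i\tilde y_i\mathbf x_i .$$
We take $Z_i=(\mathbf x_i,\tilde y_i)$. Eigenvalues of $\hat C$ above $\sigma$ are artifacts of sampling, and in high dimension they may be present with probability close to one. The noisy centroid nevertheless puts little weight on them.

**Proposition 3** *For $\sigma<s\le B$, let $\Pi$ be the spectral projection of $\hat C$ for $[s,\infty)$, and let $\hat C^+$ be the pseudo-inverse. Then*
$$E\big[\hat\mu^\top\hat C^+\Pi\hat\mu\big]\le\frac s{\sigma(1-2\eta)^2}\,T_{n,\sigma/B}(ns/B).$$

*Proof:* Take $X_i=\mathbf x_i\mathbf x_i^\top/B$ and $\chi_i=\tilde y_i\mathbf x_i/\|\mathbf x_i\|$, with $\chi_i=0$ if $\mathbf x_i=0$. Then $P_1\chi=\chi$, the squared $L^2$ norm of $\chi$ is at most $n$, and $V^*\chi=n(1-2\eta)\hat\mu/\sqrt B$. Since $\Pi'=VS^+\Pi V^*$ and $S=n\hat C/B$,
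$$n(1-2\eta)^2E\big[\hat\mu^\top\hat C^+\Pi\hat\mu\big]=\langle\chi,\Pi'\chi\rangle\le nG_1 .$$
It remains to apply Eq. 7 with $H_1=s/\sigma$. ∎

For $\lambda>0$, let $C_\lambda=C+\lambda I$. The noise-free regularized risk $R_\lambda(\mathbf w)=E(y-\langle\mathbf w,\mathbf x\rangle)^2+\lambda\|\mathbf w\|^2$ is minimized by $\mathbf w_\lambda=C_\lambda^{-1}E[y\mathbf x]$. The least square LICS objective, with the plain empirical centroid and no smoothing, is minimized by $\hat{\mathbf w}=(\hat C+\lambda I)^{-1}\hat\mu$. Define
$$v=E\big\|C_\lambda^{-1/2}\big((y-\langle\mathbf w_\lambda,\mathbf x\rangle)\mathbf x-\lambda\mathbf w_\lambda\big)\big\|^2+\frac{4\eta(1-\eta)}{(1-2\eta)^2}\,\mathrm{tr}(CC_\lambda^{-1}).$$

**Theorem 4** *For $1/n<\epsilon<1$, we have*
$$E[R_\lambda(\hat{\mathbf w})]-R_\lambda(\mathbf w_\lambda)\le\frac vn\left[\frac1{(1-\epsilon)^2}+\Big(1+\frac\sigma\lambda\Big)^2\Big(1+\frac{n\lambda\epsilon^2}B\Big)e^{-\frac{n\lambda\epsilon^2}{2(B+\lambda)}}\right].$$

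For $\lambda\le B$, a suitable $\epsilon$ makes the bracket tend to one once $n\lambda/B\gg\log(2+\sigma/\lambda)$. This condition involves neither the dimension nor an intrinsic dimension, and no model is assumed for $y$ given $\mathbf x$. Mourtada and Rosasco (2022) avoid dimensional logarithms for well-specified ridge regression by a different argument, based on exchangeability.

*Proof:* Put $Q=C_\lambda^{-1/2}(\hat C+\lambda I)C_\lambda^{-1/2}$ and $\psi=C_\lambda^{-1/2}\big(\hat\mu-(\hat C+\lambda I)\mathbf w_\lambda\big)$. The excess risk equals $\|Q^{-1}\psi\|^2$.

Given $(\mathbf x,y)$, the variable $\tilde y/(1-2\eta)$ has mean $y$ and variance $4\eta(1-\eta)/(1-2\eta)^2$. Hence $\psi$ is an average of independent centered vectors. It has degree at most one, and $E\|\psi\|^2=v/n$.

Take $q=\lambda/(B+\lambda)$, $t=n(p+q\epsilon)$ and
$$X_i=I-q\,C_\lambda^{-1/2}(\mathbf x_i\mathbf x_i^\top+\lambda I)C_\lambda^{-1/2}.$$
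Then Eq. 1 holds and $S=n(I-qQ)$. Thus $\Pi$ projects onto the eigenvectors of $Q$ with eigenvalues at most $1-\epsilon$. Since $Q\succeq\frac\lambda{\sigma+\lambda}I$,
$$\|Q^{-1}\psi\|^2\le(1-\epsilon)^{-2}\|\psi\|^2+(1+\sigma/\lambda)^2\|\Pi\psi\|^2 .$$
The condition $n\epsilon>1$ gives $L\ge2$. By Theorem 1, $E\|\Pi\psi\|^2\le H_2Tv/n$, where $H_2=1+n\lambda\epsilon^2/B$. We conclude by Proposition 2 and the standard bound $\mathrm{kl}(p+q\epsilon,p)=\mathrm{kl}((1-\epsilon)q,q)\ge q\epsilon^2/2$. ∎

## Conclusion

A learner that sees the labels through one centroid calls for concentration along one vector. For independent positive semi-definite contractions with bounded first moments, we determined the optimal inequality of this kind at every sample size and threshold. Its large deviation prefactor has order $n^{-1/6}$, strictly between those of the Chernoff bound and the scalar tail. The same proof controls the noisy empirical centroid. It remains open how the optimum depends on the rank of the summands, and how large the dimension must be to approach it.
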